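# A Trade-Off Between the Calmness and Lipschitz Moduli of the Optimal Value in Linear Programming Without Slater Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal value of a linear program, restricted to its domain, under right-hand-side perturbations measured in the maximum norm. The constraint normals are nonzero and have Euclidean norm at most one. Let $K$ and $L$ be the suprema of the calmness and Lipschitz moduli over objectives of Euclidean norm at most one. Under the Slater condition they coincide, and they can stay bounded as the dimension grows. We prove that, if the nominal feasible set has codimension $k\ge1$, then
$$L\ge\sqrt k,\qquad k\le 1800\,K^2\ln^2(16L),\qquad k\le 300\,K^6(1+\ln L).$$
Thus a Lipschitz modulus polynomial in $k$ forces a calmness modulus of order at least $\sqrt k/\ln k$, and a bounded calmness modulus forces a Lipschitz modulus exponential in $k$. The first conclusion is optimal up to a logarithmic factor, and the second up to a logarithmic factor in the exponent. Nothing is assumed about the number of constraints or their symmetry. The main tool is an entropy argument based on the sharp form of Young's inequality.

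**Keywords** Lipschitz modulus · Calmness · Optimal value · Linear programming · Hoffman constant · Entropy

**Mathematics Subject Classification** 90C31 · 90C05 · 49K40 · 52A40

## 1 Introduction

This paper studies how the calmness and Lipschitz moduli of the optimal value of a linear program constrain each other when the Slater constraint qualification (SCQ) fails. The calmness modulus compares a perturbed problem with the nominal one, while the Lipschitz modulus compares two perturbed problems. Both depend on the inequalities chosen to describe the feasible set. We ask whether a good choice can make both of them small.

The question arises from the work of Gisbert, Cánovas, Parra and Toledo [1], which builds on [2] and is continued in [3]. They restrict the optimal value to its domain, so that its Lipschitz modulus is finite even without SCQ. For right-hand-side (RHS) perturbations they compute this modulus, prove that it equals the calmness modulus under SCQ, and give a one-variable example without SCQ in which it is twice as large.

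We show that without SCQ there is a conflict between the two moduli, which grows with the codimension $k$ of the feasible set. If the equation $x=0$ in $\mathbb R^k$ is written as $\pm x_i\le0$, both moduli equal $\sqrt k$ for the worst unit objective. Redundant inequalities with unit normals can bring the calmness modulus below $1.16$. However, every normalized description with bounded calmness modulus has a Lipschitz modulus exponential in $k$. Even lowering the calmness modulus to $k^{1/2-\varepsilon}$ raises the Lipschitz modulus to at least $\frac1{16}\exp(k^{\varepsilon}/43)$.

When the feasible set is a single point at which all constraints are active, our Lipschitz quantity is the Hoffman constant of the system [4–6]. Our calmness quantity then bounds the reciprocal of the cosine measure of the normals (see [7]). The closest antecedent we know is the theorem of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [8, Theorem 1.1], which bounds the number of non-collinear columns of a matrix in terms of its circuit imbalance. When the normals come in opposite pairs, it yields a trade-off that is better than ours by one logarithm (Remark 2.1). For general systems, the Lipschitz modulus does not bound the number of normals at all (Example 2.1), so a different method is needed.

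Our method has three steps. A small calmness modulus lets us round every vector to a low-dimensional subspace. A small Lipschitz modulus makes this rounding compatible with addition. An entropy estimate then shows that no such rounding exists.

Section 2 presents the model, the goals and the basic tools. Section 3 determines the least possible Lipschitz modulus. Section 4 contains the main result, Theorem 4.1. Section 5 treats bounded calmness moduli, discusses sharpness and gives an application to Hoffman constants. Section 6 concludes.

## 2 Preliminaries and Main Goals

We first fix the notation, then state our goals, and finally collect the results used in the proofs.

### 2.1 The Model

Consider the problem in $\mathbb R^n$
$$\text{minimize } c'x\quad\text{subject to}\quad a_t'x\le b_t,\ \ t\in T,$$
where $T$ is finite and the vectors $a_t$ are fixed. We use the Euclidean norm $\|\cdot\|$ in $\mathbb R^n$ and the norm $\|\cdot\|_\infty$ for $b$. Multiplying all constraints by a positive number divides the moduli by that number, so we assume throughout that
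$$0<\|a_t\|\le1,\qquad t\in T. \tag{1}$$
For $\lambda\in\mathbb R^T$ we write $A\lambda:=\sum_t\lambda_ta_t$. We call $\lambda\ge0$ *basic* if the family $\{a_t:\lambda_t>0\}$ is linearly independent.

Let $\mathcal F(b)$ be the feasible set, $\operatorname{dom}\mathcal F:=\{b:\mathcal F(b)\ne\emptyset\}$ and $C:=-\operatorname{cone}\{a_t,\ t\in T\}$. For $c\in C$, the optimal value is a finite function $\vartheta^R_c$ on $\operatorname{dom}\mathcal F$. Its moduli at a nominal $\bar b\in\operatorname{dom}\mathcal F$ are
$$\operatorname{clm}\vartheta_c^R(\bar b):=\limsup_{b\to\bar b}\frac{|\vartheta_c^R(b)-\vartheta_c^R(\bar b)|}{\|b-\bar b\|_\infty},\qquad
\operatorname{lip}\vartheta_c^R(\bar b):=\limsup_{b,\tilde b\to\bar b}\frac{|\vartheta_c^R(b)-\vartheta_c^R(\tilde b)|}{\|b-\tilde b\|_\infty},$$
where $b,\tilde b\in\operatorname{dom}\mathcal F$ and $0/0:=0$.

The implicit equalities of the nominal system are indexed by
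$$T_0:=\{t\in T: a_t'x=\bar b_t\text{ for all }x\in\mathcal F(\bar b)\}.$$
Put $V:=\operatorname{span}\{a_t,\ t\in T_0\}$ and $k:=\dim V$. It is standard that $k=n-\dim\mathcal F(\bar b)$, that some feasible point has exactly $T_0$ as its set of active indices, and that SCQ holds if and only if $k=0$.

### 2.2 Main Goals

We seek relations among $k$ and the quantities
$$K:=\sup_{c\in C,\ \|c\|\le1}\operatorname{clm}\vartheta_c^R(\bar b),\qquad L:=\sup_{c\in C,\ \|c\|\le1}\operatorname{lip}\vartheta_c^R(\bar b)$$
that hold for every system satisfying (1). Unless stated otherwise, we assume from now on that $k\ge1$.

The inequalities announced in the abstract remain true if $K$ and $L$ are increased. Hence they also hold for the moduli under canonical perturbations, in which $c$ and $b$ vary together as in [1].

### 2.3 Antecedents and Basic Tools

**Theorem 2.1** [1, Lemma 3.1, Theorem 3.1 and Corollary 3.1] *Let $c\in C$ and let $\bar x$ be optimal for $(c,\bar b)$. Let $\mathcal B$ be the set of basic $\lambda$ with $A\lambda=-c$ that are supported on the indices active at $\bar x$. Then*
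$$\vartheta_c^R(b)=\max_{\lambda\in\mathcal B}\,(-b'\lambda)$$
*for $b\in\operatorname{dom}\mathcal F$ near $\bar b$, and all terms of the maximum agree at $\bar b$. Moreover, $\operatorname{lip}\vartheta_c^R(\bar b)=\max_{\lambda\in\mathcal B}\|\lambda\|_1$. These statements also hold under SCQ, in which case the calmness and Lipschitz moduli coincide.*

In particular, $K\le L<\infty$. The proofs of our three inequalities use $K$ and $L$ only through the next lemma.

**Lemma 2.1**

(i) *Every basic $\lambda\in\mathbb R_+^{T_0}$ satisfies $\|\lambda\|_1\le L\|A\lambda\|$.*

(ii) *Every $v\in V$ can be written as $A\lambda$ with $\lambda\in\mathbb R_+^{T_0}$ and $\|\lambda\|_1\le K\|v\|$.*

*Proof* Let $\bar x$ be feasible with active set $T_0$. Any $c\in V$ is constant on $\mathcal F(\bar b)$, so $\bar x$ is optimal for it and $c\in C$. Both moduli are positively homogeneous in $c$.

Statement (i) follows from Theorem 2.1 with $c=-A\lambda$. For (ii), take $c=-v$ and add a small $\varepsilon>0$ to every $\bar b_t$. By the same theorem, the optimal value decreases by $\varepsilon\min_{\lambda\in\mathcal B}\|\lambda\|_1$. This minimum is therefore at most $K\|v\|$. □

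The lemma and (1) give $K\ge1$ and $L\ge1$. Multiplying $v=A\lambda$ by $v$ in (ii), we also get
$$\max_{t\in T_0}a_t'v\ge\|v\|/K,\qquad v\in V. \tag{2}$$

Call a subspace $M\subset V$ *balanced* if $M=\operatorname{cone}\{a_t: t\in T_0,\ a_t\in M\}$, where $\operatorname{cone}\emptyset=\{0\}$. Both $\{0\}$ and $V$ are balanced. We denote by $Q_M$ the orthogonal projection onto $M^\perp$. Part (ii) below is a form of Hoffman's error bound [4].

**Lemma 2.2** *Let $M$ be balanced, $Q=Q_M$ and $\lambda\in\mathbb R_+^{T_0}$.*

(i) *If $\{Qa_t:\lambda_t>0\}$ is linearly independent, then $\|\lambda\|_1\le L\|QA\lambda\|$.*

(ii) *In any case, $\lambda=\mu+\nu$ with $\mu,\nu\ge0$, $QA\mu=0$ and $\|\nu\|_1\le L\|QA\lambda\|$.*

(iii) *If $QA\lambda=0$, then $M+\operatorname{span}\{a_t:\lambda_t>0\}$ is balanced.*

*Proof* (i) The vector $QA\lambda-A\lambda$ lies in $M$. By Carathéodory's theorem, it equals $A\tilde\lambda$ for a basic $\tilde\lambda\in\mathbb R^{T_0}_+$ supported on normals in $M$. Now apply Lemma 2.1(i) to the basic vector $\lambda+\tilde\lambda$.

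(ii) Choose $\mu$ maximizing $\|\mu\|_1$ subject to $0\le\mu\le\lambda$ and $QA\mu=0$, and put $\nu:=\lambda-\mu$. The polyhedron
$$\{\tilde\nu\ge0:\ \operatorname{supp}\tilde\nu\subset\operatorname{supp}\nu,\ QA\tilde\nu=QA\lambda\}$$
contains $\nu$. It is bounded, since a nonzero recession direction could be used to increase $\mu$. So $\|\cdot\|_1$ attains its maximum on it at an extreme point, to which (i) applies.

(iii) If $\lambda_t>0$, then $-\lambda_ta_t=\sum_{s\ne t}\lambda_sa_s-A\lambda$, and $-A\lambda\in M$. Thus the cone generated by the normals in the enlarged subspace contains $M$ and all these vectors $\pm a_t$. □

We shall also use the elementary implication
$$\|a\|\le1,\quad a'v\ge\delta\|v\|,\quad\delta>0\quad\Longrightarrow\quad\big\|v-\delta\|v\|a\big\|^2\le(1-\delta^2)\|v\|^2. \tag{3}$$
It underlies the linear convergence of methods of von Neumann type (see [9]), of which the next lemma is an instance.

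**Lemma 2.3** *Let $M$ be a subspace of $V$, $y\in V\cap M^\perp$ and $\ell\in\mathbb N$. Some $\lambda\in\mathbb R_+^{T_0}$ with at most $\ell$ nonzero entries satisfies*
$$\|y-Q_MA\lambda\|^2\le e^{-\ell/K^2}\|y\|^2.$$

*Proof* Start with $\lambda=0$. Given the residual $v=y-Q_MA\lambda$, choose $t$ attaining the maximum in (2) and increase $\lambda_t$ by $\|v\|/K$. By (3) with $a=Q_Ma_t$, the squared norm of the residual is multiplied by at most $1-K^{-2}$. Repeat $\ell$ times. □

**Remark 2.1** Suppose that $\{a_t,\ t\in T_0\}$ is symmetric about the origin. By Lemma 2.1(i), the ratio of any two nonzero coefficients in a minimal linear dependence is then at most $L$ in absolute value. So [8, Theorem 1.1] allows only $O(k^4L)$ distinct directions. Taking $v$ Gaussian in (2) and using the usual bound for Gaussian maxima gives $k=O(K^2\ln(2kL))$.

The next example shows why this counting argument needs symmetry.

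**Example 2.1** Let $n=k\ge2$ and $\bar b=0$. Take as normals $-e_1,\dots,-e_k$, together with any nonempty finite set of unit vectors whose entries are all at least $1/(2\sqrt k)$.

Let $\lambda$ be basic with $\|A\lambda\|\le1$, and let $m$ be its total weight on the positive vectors. If $m>0$, some $-e_i$ is unused, and the $i$th coordinate of $A\lambda$ shows that $m\le2\sqrt k$. The remaining weights form a vector of Euclidean norm at most $m+1$. Hence $\|\lambda\|_1\le m+\sqrt k(m+1)\le5k$. Thus $L\le5k$, however many normals there are.

## 3 The Least Lipschitz Modulus

We begin with a bound on $L$ alone, which is needed in Sect. 4. Its proof removes one simplex at a time, in the manner of Reay's decomposition of positive bases [10]. Related extremal results for positive bases with $k+1$ or $2k$ elements are in [7].

**Proposition 3.1** *If (1) holds and $k\ge1$, then $L\ge\sqrt k$.*

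*Proof* We prove the following claim by induction on $q$. If $M$ is balanced and $k-\dim M=q$, then there is $\lambda\in\mathbb R_+^{T_0}$ such that
$$\{Q_Ma_t:\lambda_t>0\}\text{ is linearly independent},\qquad\|\lambda\|_1\ge q,\qquad\|Q_MA\lambda\|^2\le q.$$
The case $M=\{0\}$, together with Lemma 2.1(i), proves the proposition. For $q=0$, take $\lambda=0$.

Let $q>0$ and put $p_t:=Q_Ma_t$. Since $V$ is balanced, there is a relation $\sum_{t\in B}\mu_tp_t=0$ with $B\subset T_0$, $p_t\ne0$, $\mu_t>0$ and $\sum_{t\in B}\mu_t=1$. Take $B$ minimal. Then every proper subfamily of $\{p_t,\ t\in B\}$ is linearly independent, and the span $W$ of this family has dimension $d=|B|-1\ge1$.

The subspace $\widetilde M:=M+W$ is balanced by Lemma 2.2(iii). Let $\tilde\lambda$ be given by the claim for $\widetilde M$, and let $u$ be the projection of $A\tilde\lambda$ onto $W$. Write $-u=\sum_{t\in B}\beta_tp_t$. After subtracting a multiple of $\mu$, we may assume that $\sum_{t\in B}\beta_t=0$. Then $\sum_{t\in B}(1-\beta_t)=d+1$, so some $s\in B$ satisfies $(1-\beta_s)/\mu_s\ge d+1$.

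Let $\tau$ be the least number such that $\alpha:=\beta-e_s+\tau\mu\in\mathbb R^B$ is nonnegative. Then $\tau\ge d+1$, some entry of $\alpha$ vanishes, and
$$\|\alpha\|_1=\tau-1\ge d,\qquad\sum_{t\in B}\alpha_tp_t=-u-p_s.$$
The vector $\lambda:=\tilde\lambda+\alpha$ therefore has the required independence property, and $\|\lambda\|_1\ge q$. Finally, $Q_MA\lambda=Q_{\widetilde M}A\tilde\lambda-p_s$ is a sum of two orthogonal vectors, so its squared norm is at most $q-d+1\le q$. □

**Example 3.1** For the system $\pm x_i\le0$, $i=1,\dots,k$, in $\mathbb R^k$, the set $\mathcal B$ of Theorem 2.1 has a single element, whose $1$-norm is $\|c\|_1$. Increasing all right-hand sides equally shows that the calmness modulus is also $\|c\|_1$. Hence $K=L=\sqrt k$, and Proposition 3.1 is sharp.

## 4 The Main Trade-Off

This section shows that the calmness modulus of Example 3.1 cannot be reduced by more than a logarithmic factor while $L$ remains polynomial in $k$.

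We write $h$ for differential entropy and $\mathcal I$ for mutual information, with natural logarithms. We use the chain rule, the data processing inequality, the fact that conditioning does not increase entropy, and the bound
$$h(X)\le\tfrac d2\ln\big(2\pi e\,\mathbb E\|X\|^2/d\big) \tag{4}$$
for random vectors in $\mathbb R^d$; see [11].

The sharp Young inequality [12,13] implies that any probability densities $f_1,f_2,f_3$ on $\mathbb R^k$ satisfy
$$\iint\big(f_1(x)f_2(y)f_3(-x-y)\big)^{2/3}dx\,dy\le e^{-\gamma k},\qquad\gamma:=\ln(2/\sqrt3)>1/7.$$
Suppose that $X_1+X_2+X_3=0$, and that $(X_1,X_2)$ has a bounded density $f$ and finite second moments. Let $f_i$ be the density of $X_i$. Jensen's inequality for the logarithm of $\prod_if_i(X_i)^{2/3}/f(X_1,X_2)$ gives the known entropic form (see [14])
$$3h(X_1,X_2)\le2\sum_{i=1}^3h(X_i)-3\gamma k. \tag{5}$$

A *Gaussian triple with covariance $\Sigma$* is a triple of random vectors in $\mathbb R^k$ whose $k$ coordinate triples are independent with law $N(0,\Sigma)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^3$ onto the plane of vectors with zero sum. The next lemma limits how accurately three vectors with zero sum can be rounded to low-dimensional subspaces, each selected from a noisy copy of one vector, if the roundings must again sum to zero.

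**Lemma 4.1** *Let $1\le\ell<k$ and $J\ge1$ be integers, and let $S$ be a Borel map from $\mathbb R^k$ to a finite family of $\ell$-dimensional subspaces. Let $y$ and $g$ be independent Gaussian triples with covariances $3^J\Pi$ and $I_3$, and put $Y:=y+g$. Suppose that $P_1,P_2,P_3$ are Borel functions of $Y$ such that*
$$P_i\in S(Y_i),\qquad P_1+P_2+P_3=0,\qquad\mathbb E\|P_i-y_i\|^2\le R^2k.$$
*Then*
$$\gamma k\le\ell\ln\frac{4R^2k}{\ell}+\frac kJ\ln(3R^2). \tag{6}$$

*Proof* Put $X_i:=P_i-y_i$, so that $X_1+X_2+X_3=0$.

*Step 1: entropies at different scales.* Let $\Pi\preceq\Sigma\preceq3^J\Pi$ in the semidefinite order. Realize $y$ as $z+w$, where $z,w,g$ are independent Gaussian triples, $w$ has covariance $\Sigma$ and $z$ has covariance $3^J\Pi-\Sigma$. Define
$$F(\Sigma):=h(X_1,X_2\mid z),\qquad F_i(\Sigma):=h(X_i\mid z).$$
Given $(z,Y)$, the vectors $P_i$ are fixed and $(y_1,y_2)$ is Gaussian with a fixed nonsingular covariance. Hence, given $z$, the pair $(X_1,X_2)$ has a bounded density. Together with (4), this shows that the entropies above are finite. Any other pair $(X_i,X_m)$ with $i\ne m$ gives the same $F$, because the pairs are related by linear maps of determinant $\pm1$.

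The functions $F$ and $F_i$ are nondecreasing in $\Sigma$. Indeed, for $\widetilde\Sigma\preceq\Sigma$ write $y=z+u+\tilde w$ with independent summands, where $u$ has covariance $\Sigma-\widetilde\Sigma$. Put $\tilde z:=z+u$. Given $\tilde z$, the triple $X$ is independent of $z$, and so
$$h(\,\cdot\mid\tilde z)=h(\,\cdot\mid\tilde z,z)\le h(\,\cdot\mid z).$$

*Step 2: near independence of a pair.* Fix $j\in\{1,\dots,J\}$, put $\tau:=3^{j-1}$, and take
$$\Sigma=\tau\begin{pmatrix}1&0&-1\\0&1&-1\\-1&-1&2\end{pmatrix}.$$
Its eigenvalues are $0$, $\tau$ and $3\tau$, and its kernel is that of $\Pi$. Thus
$$3^{j-1}\Pi\preceq\Sigma\preceq3^j\Pi. \tag{7}$$
For this choice, $(y_1,g_1)$ and $(y_2,g_2)$ are independent given $z$.

For $i=1,2$, let $\xi_i$ consist of $Y_i$ and the component of $y_i$ orthogonal to $S(Y_i)$. Let $\eta_i\in\mathbb R^\ell$ be the coordinates of the projection of $X_i$ onto $S(Y_i)$, in an orthonormal basis fixed for each subspace. Since $P_i\in S(Y_i)$, the vector $X_i$ is a function of $(\xi_i,\eta_i)$. Moreover, $\xi_1$ and $\xi_2$ are independent given $z$. Data processing and the chain rule give
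$$\begin{aligned}F_1(\Sigma)+F_2(\Sigma)-F(\Sigma)&\le\mathcal I(\xi_1,\eta_1;\,\xi_2,\eta_2\mid z)\\&=h(\eta_1\mid\xi_1,z)+h(\eta_2\mid\xi_2,z)-h(\eta_1,\eta_2\mid\xi_1,\xi_2,z).\end{aligned}$$
By (4), each of the first two terms is at most $\frac\ell2\ln(2\pi eR^2k/\ell)$.

To bound the last entropy from below, condition also on $Y_3$. Given $(z,Y)$, the density of $(y_1,y_2)$ is proportional to $e^{-\varphi/2}$, where
$$\varphi=\sum_{i=1}^2\Big(\tau^{-1}\|y_i-z_i\|^2+\|Y_i-y_i\|^2\Big)+\|Y_3+y_1+y_2\|^2.$$
The inverse covariance of this Gaussian law has all eigenvalues at most $3+\tau^{-1}\le4$. Fixing the components orthogonal to $S(Y_1)$ and $S(Y_2)$ restricts the quadratic form to a subspace of dimension $2\ell$, which preserves this bound. Since $P_1$ and $P_2$ are now fixed,
$$h(\eta_1,\eta_2\mid\xi_1,\xi_2,z)\ge h(\eta_1,\eta_2\mid\xi_1,\xi_2,z,Y_3)\ge\ell\ln(2\pi e/4).$$
Consequently,
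$$F(\Sigma)\ge F_1(\Sigma)+F_2(\Sigma)-\beta,\qquad\beta:=\ell\ln(4R^2k/\ell).$$
By (7) and Step 1,
$$F(3^j\Pi)\ge F_1(3^{j-1}\Pi)+F_2(3^{j-1}\Pi)-\beta. \tag{8}$$
The hypotheses are symmetric in the three indices, so (8) also holds for the other two pairs.

*Step 3: growth across scales.* Put $\Phi_j:=\sum_{i}F_i(3^j\Pi)$. Add the three versions of (8) and apply (5) conditionally on $z$. This gives
$$2\Phi_{j-1}-3\beta\le3F(3^j\Pi)\le2\Phi_j-3\gamma k.$$
Summing over $j$, we obtain $\Phi_J-\Phi_0\ge\frac32J(\gamma k-\beta)$.

By (4), $\Phi_J\le\frac{3k}2\ln(2\pi eR^2)$. For $\Sigma=\Pi$, the conditional covariance of $y$ given $(z,Y)$ is $\Pi/2$, whose diagonal entries equal $1/3$. Hence $\Phi_0\ge\frac{3k}2\ln(2\pi e/3)$. It follows that $J(\gamma k-\beta)\le k\ln(3R^2)$, which is (6). □

**Theorem 4.1** *If (1) holds and the nominal feasible set has codimension $k\ge1$, then*
$$k\le1800\,K^2\ln^2(16L).$$
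*In particular, $L\ge\frac1{16}\exp\big(\sqrt k/(43K)\big)$.*

*Proof* Identify $V$ with $\mathbb R^k$ and set
$$\Lambda:=\ln(16L),\quad J:=\lceil28\Lambda\rceil,\quad\ell:=\lceil K^2\ln(1+3^J)\rceil,\quad\theta:=(1+3^J)^{-1/2}.$$
Since $\ln(1+3^J)\le1.1(J+1)$, $K\ge1$ and $\Lambda\ge\ln16$, we have
$$\ell\le K^2(30.8\Lambda+3.2)\le32K^2\Lambda.$$
This proves the theorem if $\ell\ge k$, so assume that $\ell<k$.

Enumerate the sets $D\subset T_0$ with $|D|\le\ell$. For each of them, fix an $\ell$-dimensional subspace $S_D\subset V$ containing $\{a_t,\ t\in D\}$. For $v\in V$, let $D(v)$ be the first set $D$ such that
$$\operatorname{dist}\big(v,\operatorname{cone}\{a_t,\ t\in D\}\big)\le\theta\|v\|.$$
Such a set exists by Lemma 2.3, and $S(v):=S_{D(v)}$ is a Borel map. For $Y=(Y_1,Y_2,Y_3)\in V^3$, let $(P_1,P_2,P_3)$ be the orthogonal projection of $Y$ onto the subspace
$$\{(p_1,p_2,p_3):\ p_i\in S(Y_i),\ p_1+p_2+p_3=0\}. \tag{9}$$
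This is a Borel function of $Y$. We claim that
$$\|P_i-Y_i\|\le L\|Y_1+Y_2+Y_3\|+2L\theta\sum_{m=1}^3\|Y_m\|. \tag{10}$$

Choose $\lambda^i\ge0$ supported on $D(Y_i)$ with $\|Y_i-A\lambda^i\|\le\theta\|Y_i\|$. Lemma 2.2(ii), with $M=\{0\}$, gives $\sum_i\lambda^i=\mu+\nu$, where $\mu,\nu\ge0$, $A\mu=0$ and
$$\|\nu\|_1\le L\|Y_1+Y_2+Y_3\|+L\theta\sum_m\|Y_m\|.$$
Split $\nu=\sum_i\nu^i$ with $0\le\nu^i\le\lambda^i$. The vectors $p_i:=A(\lambda^i-\nu^i)$ form a point of (9), and by (1),
$$\sum_i\|p_i-Y_i\|\le\theta\sum_i\|Y_i\|+\|\nu\|_1.$$
The projection is at least as close to $Y$ as this point. Since $L\ge1$, this proves (10).

Now take $Y=y+g$ as in Lemma 4.1. Then
$$\mathbb E\|g_i\|^2=k,\qquad\mathbb E\|Y_1+Y_2+Y_3\|^2=3k,\qquad\theta^2\,\mathbb E\|Y_i\|^2\le k.$$
By (10) and Minkowski's inequality,
$$\big(\mathbb E\|P_i-y_i\|^2\big)^{1/2}\le(1+\sqrt3L+6L)\sqrt k\le9L\sqrt k.$$
Thus Lemma 4.1 applies with $R=9L$. We have $\ln(3R^2)\le2\Lambda$. Proposition 3.1 gives $k\le L^2$, so $\ln(4R^2k/\ell)\le\ln(324L^4)\le4\Lambda$. Inequality (6) now yields
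$$k/7\le4\ell\Lambda+k/14.$$
Therefore $k\le56\ell\Lambda\le1792K^2\Lambda^2$. □

## 5 Exponential Growth Under Bounded Calmness

For bounded $K$, Theorem 4.1 shows that $\ln L$ is at least of order $\sqrt k$. In this section a geometric argument raises the order to $k$, at the cost of a higher power of $K$. The key step finds a direction whose inner product with every normal outside a moderately larger balanced subspace has a small upper bound.

**Lemma 5.1** *Let $N\ge4K^2$ be an integer, let $\Gamma:=1+\ln L$, and let $M\ne V$ be balanced. There exist a balanced subspace $\widetilde M\supset M$ and a unit vector $w\in\widetilde M\cap M^\perp$ such that*
$$\dim\widetilde M-\dim M\le3N^2\Gamma,\qquad a_t'w<1/N\ \text{ for all }t\in T_0\text{ with }a_t\notin\widetilde M.$$

*Proof* Put $Q:=Q_M$. Choose $s\in T_0$ with $a_s\notin M$ and start with $\lambda=e_s$. At each stage write $D:=\operatorname{supp}\lambda$ and $v:=-QA\lambda$. While some $t\in T_0$ satisfies
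$$a_t\notin M+\operatorname{span}\{a_r,\ r\in D\}\quad\text{and}\quad a_t'v\ge\|v\|/N,$$
choose one such $t$, set $\lambda_t:=\|v\|/N$, and update $D$ and $v$.

The family $\{Qa_t,\ t\in D\}$ remains linearly independent and $\|\lambda\|_1\ge1$. So $\|v\|\ge1/L$ throughout, by Lemma 2.2(i). Initially $\|v\|\le1$, and by (3) each step multiplies $\|v\|^2$ by at most $e^{-1/N^2}$. The procedure therefore stops after at most $2N^2\ln L$ steps, with $|D|\le2N^2\Gamma$. Put $w:=v/\|v\|$.

We now place the selected normals in a balanced subspace. Apply Lemma 2.3 with
$$y:=-\sum_{t\in D}Qa_t,\qquad\ell:=\lfloor2K^2\ln(L|D|)\rfloor+1,$$
and add the indicator vector of $D$ to the resulting multiplier. We obtain $\hat\lambda\ge0$ with at most $|D|+\ell$ nonzero entries, such that $\hat\lambda_t\ge1$ on $D$ and $\|QA\hat\lambda\|<1/L$.

In the decomposition $\hat\lambda=\mu+\nu$ of Lemma 2.2(ii), we have $\|\nu\|_1<1$. Hence $\mu_t>0$ on $D$. The subspace
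$$\widetilde M:=M+\operatorname{span}\{a_t:\mu_t>0\}$$
is balanced by Lemma 2.2(iii), and it contains $w$ and every $a_t$ with $t\in D$. The stopping rule gives the required inequality for $a_t\notin\widetilde M$.

Finally, $\ln(2N^2)\le N$ because $N\ge4$, so $\ln(L|D|)\le(N+2)\Gamma$. Thus $\ell\le1+\frac N2(N+2)\Gamma\le N^2\Gamma$, and $|D|+\ell\le3N^2\Gamma$. □

**Theorem 5.1** *If (1) holds and the nominal feasible set has codimension $k\ge1$, then*
$$k\le300\,K^6(1+\ln L).$$

*Proof* Let $N:=\lceil4K^2\rceil\le5K^2$. Start from $M_0=\{0\}$. As long as $M_{j-1}\ne V$, apply Lemma 5.1 to obtain $M_j$ and a unit vector $w_j\in M_j\cap M_{j-1}^\perp$.

Suppose that $N$ steps are possible. The $w_j$ are orthonormal, so $x:=w_1+\dots+w_N$ has norm $\sqrt N$. Fix $t\in T_0$. We have $a_t'w_j=0$ if $a_t\in M_{j-1}$, and $a_t'w_j<1/N$ if $a_t\notin M_j$. At most one index $j$ falls under neither case, and for it $a_t'w_j\le1$. Hence
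$$a_t'x<2\le\|x\|/K\quad\text{for all }t\in T_0,$$
which contradicts (2).

So $M_j=V$ for some $j\le N-1<4K^2$, and $k\le4K^2\cdot3N^2\Gamma\le300K^6\Gamma$. □

The next example shows how close Theorems 4.1 and 5.1 are to being optimal.

**Example 5.1** Let $p$ divide $k$, put $\rho:=\frac32\sqrt p$, and split $\mathbb R^k$ into $k/p$ orthogonal copies of $\mathbb R^p$. In each copy take the normals $u/\|u\|$ with $u\in\mathbb Z^p$ and $0<\|u\|\le\rho$. Let $\bar b=0$, so that $\mathcal F(\bar b)=\{0\}$. We check that
$$K^2\le\frac{4k}{3p},\qquad L\le k\rho^{\,p}. \tag{11}$$

For a unit $v\in\mathbb R^p$, rounding $\sqrt p\,v$ to an integer vector moves it by at most $\sqrt p/2$. So some normal makes an angle of at most $\pi/6$ with $v$, and the convex hull of the normals of a block contains the ball of radius $\sqrt3/2$ of that block. Hence any $c$ with $\|c\|\le1$ equals $-A\lambda$ for some $\lambda\ge0$ with $\|\lambda\|_1^2\le4k/(3p)$. Since the normals come in opposite pairs, $|a_t'x|\le\|b\|_\infty$ on $\mathcal F(b)$. Thus $|\vartheta_c^R(b)|\le\|\lambda\|_1\|b\|_\infty$, which proves the bound on $K$.

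The Gram determinant of independent integer vectors is at least one. By Hadamard's inequality, each normal in an independent family is therefore at distance at least $\rho^{-p}$ from the span of the others. Every entry of a basic $\lambda$ is thus at most $\rho^p\|A\lambda\|$, which proves the bound on $L$.

Three choices of $p$ are of interest.

- For $p=1$ we recover Example 3.1. The exponent of $K$ in Theorem 4.1 cannot be lowered, whatever fixed power of $\ln(16L)$ is allowed.
- For $p$ of order $\ln k/\ln\ln k$, the quantity $L$ is polynomial in $k$ and $K=O\big(\sqrt{k\ln\ln k/\ln k}\big)$. So a polynomial bound on $L$ does not force $K$ to be of order $\sqrt k$.
- For $p=k$ we have $K\le2/\sqrt3$ and $\ln L=O(k\ln k)$. For such $K$, Theorem 5.1 gives the order of the least possible $\ln L$ up to a factor $\ln k$.

**Remark 5.1** Keep the normals for $p=k$, but take $\bar b_t=1$ for all $t$, so that SCQ holds. The feasible set lies in the ball of radius $2/\sqrt3$, and every optimal multiplier satisfies $\|\lambda\|_1=-\vartheta_c^R(\bar b)$. Hence $K=L\le2/\sqrt3$ in every dimension. The growth of the local moduli is therefore caused by the failure of SCQ.

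There is nevertheless a global consequence for systems that satisfy SCQ. Let $H$ be the Hoffman constant, that is, the least number such that
$$\operatorname{dist}(x,\mathcal F(b))\le H\max_{t\in T}\,(a_t'x-b_t)_+\quad\text{for all }x\in\mathbb R^n,\ b\in\operatorname{dom}\mathcal F.$$
It is known that $H$ is the maximum of $\|\lambda\|_1/\|A\lambda\|$ over basic $\lambda\neq0$; see [5] and [6, formula (4)].

**Corollary 5.1** *Suppose that all $a_t$ are unit vectors and that, for some $b$, the polytope $\mathcal F(b)\subset\mathbb R^n$ lies between two concentric balls whose radii have ratio $\kappa\ge1$. Then*
$$H\ge\max\Big\{\frac1{16}\exp\frac{\sqrt n}{43\kappa},\ \ \exp\Big(\frac n{300\kappa^6}-1\Big)\Big\}.$$

*Proof* After translating and scaling, the balls are centered at the origin and have radii $1$ and $\kappa$. Then $b_t\ge1$, so $\{x:a_t'x\le1,\ t\in T\}$ lies in the ball of radius $\kappa$. By polarity, every $v\in\mathbb R^n$ equals $A\lambda$ with $\lambda\ge0$ and $\|\lambda\|_1\le\kappa\|v\|$.

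Both statements of Lemma 2.1 thus hold with $(T,\mathbb R^n,\kappa,H)$ in place of $(T_0,V,K,L)$. The proofs of Proposition 3.1 and Theorems 4.1 and 5.1 use only these statements and (1). □

## 6 Conclusions

Under SCQ, the calmness and Lipschitz moduli of the optimal value under RHS perturbations coincide and can be bounded independently of the dimension. For normalized systems whose feasible set has codimension $k\ge1$, their worst values over unit objectives behave as follows.

- The Lipschitz modulus is at least $\sqrt k$, and this value is attained (Proposition 3.1 and Example 3.1).
- If the Lipschitz modulus is polynomial in $k$, the calmness modulus is at least of order $\sqrt k/\ln k$ (Theorem 4.1).
- If the calmness modulus is bounded, the Lipschitz modulus is at least exponential in $k$ (Theorem 5.1).

We have not optimized the constants, so the last two bounds are informative only for large $k$. We have also not determined the exact trade-off between the two regimes. The inequality $k=O(K^2\ln(2L))$ would imply both theorems up to constants and would nearly match Example 5.1. It holds for symmetric systems, by Remark 2.1 and Proposition 3.1, and we leave the general case open.
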